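\documentclass[a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\intv}{\mathrm{int}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\ol}{\overline}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{\bf A short proof of the survival g-formula with longitudinal balancing scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When treatments and confounders evolve together, the g-formula recovers a counterfactual survival curve from observational data. Chen, Hu and Li showed that the confounders in this formula can be replaced by longitudinal balancing scores. We give a short proof of their theorem that needs no backward recursion and does not invoke the classical g-formula. We factor the probability of one observed path twice, first in the whole population and then among individuals with a given counterfactual event time. The treatment and censoring factors agree and cancel. What remains shows that each term of the g-formula is the probability of that event time multiplied by a probability measure. The proof covers static, dynamic, deterministic and random strategies, allows censoring, and requires no densities.

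\medskip
\noindent\textbf{Keywords:} causal inference, g-computation, longitudinal balancing scores, survival analysis, time-varying confounding.
\end{abstract}

\section{Introduction} \label{sec:intro}

Cohort studies with a time-to-event outcome are often used to ask what the risk would have been had everyone followed a given treatment strategy. When confounders respond to earlier treatment, the g-formula of \citet{Robins1986} answers this question, at the price of modeling all the confounders over time. Building on the balancing scores of \citet{Rosenbaum1983}, \citet{AchyBrou2010} replaced the confounders by longitudinal propensity scores for static strategies without censoring. \citet[Theorem 3]{Chen2024} extended the reduction to general balancing scores, censored survival outcomes, and strategies that may be dynamic or random. Their theorem is the subject of this article.

\citet{Chen2024} reach the theorem in stages. They characterize longitudinal balancing scores, show that weak sequential ignorability passes from the confounders to the scores, and then obtain the g-formula with the scores in the role of confounders. The last stage carries the longitudinal part of the argument. Its standard proof is a backward induction, which identifies the conditional counterfactual risk after every partial history; \citet[Theorems 3.1 and 3.2]{Lok2004} give a complete version for discrete confounders. Recent accounts also proceed by iterated expectations \citep{Naimi2026,DAlessio2026}. Another familiar route converts the g-formula into an inverse probability weighted mean and removes the weights one period at a time \citep[see][]{Hernan2020}.

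There are also derivations by direct factorization. \citet{Dawid2010} obtain one under their simple stability condition, and \citet{Nabi2022} obtain one by dividing the observed law by the probability of treatment given all the counterfactual variables. These derivations identify the joint law of confounders and outcomes under intervention, so they need treatment to be ignorable for the future confounders too. \citet{Chen2024} assume ignorability only for the outcomes, and then the integrand of the g-formula need not be that joint law.

Our contribution is a direct factorization that works under the weaker assumption. We condition on a single event, that the counterfactual event time equals $t$. This leaves the treatment and censoring probabilities unchanged and makes the outcomes of those who follow the strategy deterministic. It also changes the distributions of the scores, but we never need to know how, because they integrate to one. The idea of placing a counterfactual failure time first in a likelihood comes from structural nested failure time models \citep{Robins1992,Lok2004}, and the reason the treatment probabilities are unchanged is that of \citet{Rosenbaum1983}. We use these ideas to prove the g-formula itself by one cancellation.

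Section \ref{sec:setup} fixes the notation and assumptions. Section \ref{sec:main} states and proves the theorem. Section \ref{sec:num} works through a numerical example, and Section \ref{sec:dis} compares the proof with earlier ones.

\section{Notation and assumptions for discrete survival data} \label{sec:setup}

\subsection{Notation and setup}

We use the setting of \citet{Chen2024}. In period $s\in\{0,\ldots,T\}$, let $L_s$ be the confounder vector, $A_s$ the binary treatment, $C_s$ the censoring indicator and $Y_s$ the event indicator. The time order is $L_s\to A_s\to C_{s+1}\to Y_{s+1}$, and $C_0=Y_0=0$. Overlines denote histories, such as $\ol L_s=(L_0,\ldots,L_s)$, and a history with index $-1$ is empty. Follow-up stops at the event or at censoring, and unobserved variables take a dummy value. Thus $C_s=Y_s=0$ means that the individual is still at risk after period $s$.

Our only tool is the chain rule of probability. For random vectors $X_1,\ldots,X_n$, regular conditional distributions $K_j$ of $X_j$ given $X_1,\ldots,X_{j-1}$ exist, and for any choice of them the joint law is $\prod_j K_j(\rmd x_j\mid x_1,\ldots,x_{j-1})$ \citep[Theorems 6.3 and 6.4]{Kallenberg2002}. For discrete variables, this is the usual product of conditional probabilities, and every integral below is a sum.

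\subsection{Treatment strategies and causal estimands}

Let $H_s\subseteq L_s$ be the tailoring variables, which are absent for a static strategy. A deterministic strategy $g$ prescribes $a_s^g=g_s(\ol h_s,\ol a_{s-1}^g)$, so $\ol a_s^g$ is a function of $\ol h_s$. Inside an event, we evaluate it at the observed $\ol H_s$. Let $Y_s^g$ indicate that the event would have occurred by period $s$ under $g$ with censoring removed, so that $0=Y_0^g\le\cdots\le Y_T^g$.

A general strategy assigns treatment to those at risk with probabilities $f^\intv(a_s\mid\ol h_s,\ol a_{s-1})$. As in \citet{Young2014} and \citet{Chen2024}, its risk is a weighted average over a class $\calG$ of deterministic strategies,
\[
\bbE^\intv(Y_{t^*}^g)=\int_{\calG}\bbE(Y_{t^*}^g)\,\omega(\rmd g),
\]
where drawing $g$ from the distribution $\omega$ reproduces the assignment probabilities:
\begin{equation}\label{eq:omega}
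\int_{\calG}\one(\ol a_t^g=\ol a_t)\,\omega(\rmd g)=\prod_{s=0}^{t}f^\intv(a_s\mid\ol h_s,\ol a_{s-1})
\quad\text{for all }t,\ \ol h_t,\ \ol a_t.
\end{equation}
For example, one can draw independent uniform variables $U_s$ in advance and let $g_s$ prescribe treatment when $U_s\le f^\intv(1\mid\ol h_s,\ol a_{s-1})$. A deterministic strategy corresponds to a point mass $\omega$.

\subsection{Assumptions}

For a given $g$, define the events
\[
R_s=\{\ol A_{s-1}=\ol a_{s-1}^g,\ C_s=Y_s=0\},\qquad
D_s=R_s\cap\{A_s=a_s^g,\ C_{s+1}=0\}.
\]
An individual in $R_s$ is at risk and has followed $g$ so far. One in $D_s$ also follows $g$ in period $s$ and stays uncensored. The event $R_0$ is certain, and $R_{s+1}=D_s\cap\{Y_{s+1}=0\}$. We assume the following for every $g\in\calG$ and $0\le s<T$.

\begin{assumption}[Consistency] \label{asp:con}
$\ol Y_{s+1}=\ol Y_{s+1}^g$ on $D_s$.
\end{assumption}

\begin{assumption}[Weak sequential ignorability] \label{asp:ign}
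$(Y_{s+1}^g,\ldots,Y_T^g)\indep\one(D_s)\mid\ol L_s,R_s$.
\end{assumption}

\begin{assumption}[Positivity] \label{asp:pos}
$\bbP(D_s\mid\ol L_s,R_s)>0$ almost surely on $R_s$.
\end{assumption}

These are Assumptions 1, 4 and 3 of \citet{Chen2024}, keeping only the part of consistency that concerns outcomes. Positivity has its standard meaning \citep[Section 2.3]{Lin2019}, which is the one \citet{Chen2024} explain in words. Their displayed condition ranges over histories with $\ol A_s=\ol a_s^g$. We read this as $\ol A_{s-1}=\ol a_{s-1}^g$, since otherwise it would hold vacuously for a treatment that nobody receives.

\section{The survival g-formula with balancing scores} \label{sec:main}

\subsection{Balancing scores and the identification theorem}

A longitudinal balancing score is a sequence of functions $b_s$ of $\ol L_s$ such that, for every $s$ and every $\ol a_s$ generated by a strategy in $\calG$,
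\[
\ol L_s\indep\one(A_s=a_s,C_{s+1}=0)\mid\ol b_s,\ \ol A_{s-1}=\ol a_{s-1},\ C_s=Y_s=0.
\]
In words, the probability of receiving $a_s$ and staying uncensored depends on $\ol L_s$ only through $\ol b_s$. If $\ol b_s$ includes $\ol H_s$, it also determines $\ol a_s^g$. For each $g$, the definition then gives a function $e_s$, the joint propensity and censoring score, with
\begin{equation}\label{eq:balance}
\bbP(D_s\mid\ol L_s,R_s)=\bbP(D_s\mid\ol b_s,R_s)=e_s(\ol b_s).
\end{equation}

The formula is built from the observed conditional distributions
\begin{align*}
f_s(\rmd b_s\mid\ol b_{s-1},\ol a_{s-1})&=\bbP(\rmd b_s\mid\ol b_{s-1},\ol A_{s-1}=\ol a_{s-1},C_s=Y_s=0),\\
p_s(y\mid\ol b_{s-1},\ol a_{s-1})&=\bbP(Y_s=y\mid\ol b_{s-1},\ol A_{s-1}=\ol a_{s-1},C_s=Y_{s-1}=0),
\end{align*}
of which we fix arbitrary versions. Here $f_0$ is the law of $b_0$, and $p_0(0)=1$.

\begin{theorem}[{\citealp[Theorem 3]{Chen2024}}] \label{thm:main}
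Suppose that Assumptions \ref{asp:con}--\ref{asp:pos} hold, and let $(b_s)$ be a longitudinal balancing score such that each $\ol b_s$ includes $\ol H_s$. Then, for every $t^*\le T$,
\begin{align}\label{eq:main}
\bbE^\intv(Y_{t^*}^g)&=\sum_{t=1}^{t^*}\sum_{\ol a_{t-1}}\int p_t(1\mid\ol b_{t-1},\ol a_{t-1})\nonumber\\
&\qquad\times\prod_{s=0}^{t-1}p_s(0\mid\ol b_{s-1},\ol a_{s-1})\,f_s(\rmd b_s\mid\ol b_{s-1},\ol a_{s-1})\,f^\intv(a_s\mid\ol h_s,\ol a_{s-1}).
\end{align}
\end{theorem}

This is equation (5) of \citet{Chen2024}, with each summand integrated over the variables that it contains. The choice $b_s=L_s$ gives the classical survival g-formula, so the proof below establishes that formula too.

\subsection{Proof by two factorizations}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $g\in\calG$ and $1\le t\le t^*$, and put
\[
E=\{Y_{t-1}^g=0,\ Y_t^g=1\},\qquad F=D_{t-1}\cap\{Y_t=1\}.
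\]
Thus $E$ says that the counterfactual event time is $t$, and $F$ says that the individual is observed to follow $g$ until an event at $t$. Consistency gives $F\subseteq E$. By positivity, we may take each $e_s$ to be positive everywhere, by resetting it to $1$ where it vanishes. Then $w=\prod_{s=0}^{t-1}e_s(\ol b_s)>0$. We compute the probability of $F$ and a score history in two ways, applying the chain rule in the order
\[
b_0,\ D_0,\ \{Y_1=0\},\quad b_1,\ D_1,\ \{Y_2=0\},\quad\ldots,\quad b_{t-1},\ D_{t-1},\ \{Y_t=1\}.
\]

\emph{In the whole population.} Along this path the treatments are $\ol a^g$, which the scores determine. The three factors for period $s$ are therefore $f_s$, $e_s$ and $p_{s+1}$, and
\begin{equation}\label{eq:first}
\bbP(F,\rmd\ol b_{t-1})=w\,Q_t^g(\rmd\ol b_{t-1}),
\end{equation}
where
\[
Q_t^g(\rmd\ol b_{t-1})=p_t(1\mid\ol b_{t-1},\ol a_{t-1}^g)\prod_{s=0}^{t-1}p_s(0\mid\ol b_{s-1},\ol a_{s-1}^g)\,f_s(\rmd b_s\mid\ol b_{s-1},\ol a_{s-1}^g).
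\]
We claim that $Q_t^g$ has total mass $\bbP(E)$. If $\bbP(E)=0$, then $\bbP(F)=0$ and \eqref{eq:first} gives $Q_t^g=0$. So suppose that $\bbP(E)>0$.

\emph{Given $E$.} Every outcome factor now equals $1$, by consistency. The factor for $D_s$ is still $e_s$. Indeed, $\ol Y_s^g=0$ on $R_s$, so there $E$ depends only on $Y_{s+1}^g,\ldots,Y_t^g$, and Assumption \ref{asp:ign} and \eqref{eq:balance} give
\begin{equation}\label{eq:same}
\bbP(D_s\mid\ol L_s,R_s,E)=\bbP(D_s\mid\ol L_s,R_s)=e_s(\ol b_s).
\end{equation}
Being a function of $\ol b_s$, this is also $\bbP(D_s\mid\ol b_s,R_s,E)$. Since $F\subseteq E$, the chain rule yields
\begin{equation}\label{eq:second}
\bbP(F,\rmd\ol b_{t-1})=\bbP(E)\,\bbP(F,\rmd\ol b_{t-1}\mid E)=w\,\bbP(E)\prod_{s=0}^{t-1}\bbP(\rmd b_s\mid\ol b_{s-1},R_s,E).
\end{equation}

\emph{Cancellation.} Dividing \eqref{eq:first} and \eqref{eq:second} by $w$, we obtain
\begin{equation}\label{eq:key}
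Q_t^g(\rmd\ol b_{t-1})=\bbP(E)\prod_{s=0}^{t-1}\bbP(\rmd b_s\mid\ol b_{s-1},R_s,E).
\end{equation}
A product of successive probability kernels has total mass one, which proves the claim.

Summing over $t\le t^*$ gives $\bbE(Y_{t^*}^g)=\sum_t\int Q_t^g(\rmd\ol b_{t-1})$. This is \eqref{eq:main} with $\one(\ol a_{t-1}^g=\ol a_{t-1})$ in place of $\prod_s f^\intv$. No other factor in that expression depends on $g$, so averaging over $\omega$ gives \eqref{eq:main}, by Tonelli's theorem and \eqref{eq:omega}.
\end{proof}

\section{A numerical example} \label{sec:num}

A two-period example illustrates \eqref{eq:key} and shows why the theorem cannot be proved by identifying the joint counterfactual law. Suppose that $L_0$ is constant, nobody is censored, and no event can occur in period 1. Let $U$ and $Z$ be independent fair binary variables, with $U$ an unmeasured cause of both the first treatment and a binary covariate $V$. Generate
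\[
A_0=U,\quad \bbP(V=1\mid U,Z)=\frac{U(1+2Z)}{4},\quad \bbP(A_1=1\mid U,Z,V)=\frac{1+V}{3},\quad Y_2=A_1Z.
\]
Take $L_1=(V,Z)$, which treatment does not affect, and let $g$ be ``always treat''. Then $Y_2^g=Z$ is independent of $A_0$ and determined by $L_1$. Assumptions \ref{asp:con}--\ref{asp:pos} hold, and $b_1=V$ is a balancing score. For $t=2$ we have $E=\{Z=1\}$ and $\bbP(E)=1/2$.

\begin{table}[htbp]
\centering
\caption{Exact probabilities in the two-period example.}\label{tab:ex}
\vspace{0.2cm}
\begin{tabular}{lcc}
\toprule
& $v=0$ & $v=1$\\
\midrule
Observed path, $\bbP(F,V=v)$ & $1/48$ & $1/8$\\
Common factor, $w$ & $1/6$ & $1/3$\\
Term of the g-formula, $Q_2^g(v)$ & $1/8$ & $3/8$\\
Score distribution given $E$, $\bbP(V=v\mid R_1,E)$ & $1/4$ & $3/4$\\
Joint counterfactual law, $\bbP(V^g=v,Y_2^g=1)$ & $5/16$ & $3/16$\\
\bottomrule
\end{tabular}
\end{table}

In Table \ref{tab:ex}, the third row is the first divided by the second, as in \eqref{eq:first}. It is also $\bbP(E)$ times the fourth, as in \eqref{eq:key}, so it sums to the true risk $1/2$. It differs from the last row at both values of $v$. The g-formula therefore has the correct total even though its terms are not the joint counterfactual probabilities.

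\section{Discussion} \label{sec:dis}

The proof replaces the longitudinal part of the usual argument by the single identity \eqref{eq:key}. Backward induction must strengthen the theorem to a statement about the conditional risk after every partial history, and then establish a base case and an induction step. The weighting argument needs the factorization \eqref{eq:first} followed by a recursion that removes the weights. Here the factors for each period are checked separately, and no conclusion about one period is passed to another. Continuous scores need no further work. Positivity is used once, to divide by $w$, and the same division shows that the formula does not depend on the versions of $f_s$ and $p_s$. In particular, the proof covers augmented scores such as $(L_s,e_s)$, which typically have no joint density.

The part shared with the earlier route is \eqref{eq:same}. It is the one-line observation behind Theorem 3 of \citet{Rosenbaum1983} and Theorem 2 of \citet{Chen2024}, and we need it only for the event $E$. No theorem from either article is assumed. Our description of the route taken by \citet{Chen2024} follows their main text; we have not consulted the web appendix that contains their detailed proofs.

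\end{document}
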